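# Limits of Acceleration Techniques Built on the Mini-Batch Prox-SVRG Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Acc-Prox-SVRG minimizes a regularized sum of $n$ functions with only $O(\log\frac1\epsilon)$ full gradients, but its number of steps contains a term linear in the condition number $\kappa$. We show that a different acceleration technique around the same step cannot essentially reduce this term. We consider all adaptive linear-span schemes that access the regularizer only through Prox-SVRG steps, with a fixed mini-batch size $b$ and learning rates at most $1/L$. If $\min\{b,n-b\}=\Omega(\log^3\kappa)$, such a scheme with $K\log\frac1\epsilon$ snapshots needs

$$\Omega\left(\left(\sqrt\kappa+\frac{n-b}{b(n-1)}\cdot\frac{\kappa}{K^2\log^2\kappa}\right)\log\frac1\epsilon\right)$$

steps on some high-dimensional problem, even if all computations with the smooth part are free. When they are free and $\epsilon\le1/\kappa$, we match this trade-off up to the factor $\log^2\kappa$. The lower bound uses the fact that mini-batch noise breaks ties inside the proximity operator.

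## 1 Introduction

We study the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ \ f(x)=g(x)+h(x),\qquad g(x)=\frac1n\sum_{i=1}^n g_i(x), \tag{1}$$

which covers regularized empirical risk minimization. Our assumptions are those of Nitanda [1].

**Assumption 1.** *Every $g_i$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 2.** *The average $g$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.*

**Assumption 3.** *The regularizer $h$ is proper, convex and lower semi-continuous.*

Methods start from $0$, where $h$ is finite. Let $x_*$ be the minimizer and $f_*=f(x_*)$. We call $\hat x$ *$\epsilon$-accurate* if $\mathbb E f(\hat x)-f_*\le\epsilon(f(0)-f_*)$.

Prox-SVRG [2, 3] works in stages. A stage fixes a snapshot $\tilde x$, computes $\nabla g(\tilde x)$, and then takes steps

$$x^+=\mathrm{prox}_{\eta h}(y-\eta v),\qquad v=\nabla g_I(y)-\nabla g_I(\tilde x)+\nabla g(\tilde x). \tag{2}$$

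Here $I$ is a uniformly random set of $b$ indices, $g_I=\frac1b\sum_{i\in I}g_i$, and $\mathrm{prox}_{\eta h}(p)$ minimizes $\eta h(x)+\frac12\|x-p\|^2$. Throughout, $1\le b<n$ and

$$\nu=\frac{n-b}{b(n-1)},\qquad \bar b=\min\{b,n-b\}.$$

Acc-Prox-SVRG [1] chooses $y$ by the momentum rule of accelerated proximal gradient descent (APG) [4]. It is $\epsilon$-accurate after $O(\log\frac1\epsilon)$ stages and

$$O\left((\sqrt\kappa+\nu\kappa)\log\frac1\epsilon\right) \tag{3}$$

steps. With the best $b$, its overall complexity, meaning the number of component gradients it evaluates, is

$$O\left(\left(n+\frac{n\kappa}{n+\sqrt\kappa}\right)\log\frac1\epsilon\right). \tag{4}$$

Later methods, including Katyusha [5] and the accelerated random-SVRG of Kulunchakov and Mairal [6], reach

$$O\left((n+\sqrt{n\kappa})\log\frac1\epsilon\right), \tag{5}$$

which is optimal for $\kappa\ge n$ [7, 8]. They use about $\sqrt{\kappa/n}$ times as many stages as Acc-Prox-SVRG. Each stage requires a pass over all the data, so it is natural to ask whether a better way of choosing $y$ would make the extra stages unnecessary.

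Earlier negative results do not answer this. The bounds of [7, 8] cannot exceed (5). Arjevani [9] limits methods that do not know the sampled indices or the value of $\mu$. The results of [10, 11, 12] concern particular momentum rules, and for least squares a different rule does accelerate stochastic gradient descent [13]. On the positive side, Jin et al. [14] obtain a trade-off of $\tilde O(K)$ full gradients against $\tilde O(\kappa/K^2)$ distinct sampled components, which is a different resource from the steps counted here.

In this paper, we prove a lower bound for every rule that chooses the query points, snapshots and learning rates $\eta\le1/L$ in (2), subject to a linear-span condition. For $\bar b=\Omega(\log^3\kappa)$, it has two consequences.

- Among such rules with $O(\log\frac1\epsilon)$ stages, (3) is optimal up to $O(\log^2\kappa)$, including its factor $\frac{n-b}{n-1}$.
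- For large $n$ and $\kappa\ge n$, such a rule needs $\Omega((\kappa/n)^{1/4}/\log\kappa)$ times more stages to reach (5).

We also show that the dependence on the number of stages is sharp in our model, where computations with $g$ are free.

## 2 Schemes Built on the Mini-Batch Prox-SVRG Step

Figure 1 defines the methods we study. At any time, $V$ is the smallest linear subspace that contains all previous outputs of (2) and is mapped into itself by every $\nabla g_i$.

---

**Parameters** mini-batch size $b$, step budget $N$

**Iterate** over stages:

- Choose a snapshot $\tilde x\in V$.
- **Iterate** for as long as desired, with at most $N$ steps over all stages:
  - Choose $y\in V$ and $\eta\in(0,1/L]$.
  - Draw a fresh mini-batch $I$, and observe $I$ and the output $x^+$ of (2).

**Output** any $\hat x\in V$.

---

Figure 1: A scheme

Every choice, including when to end a stage, may be randomized. It may depend on the whole history and even on $f$. The definition of $V$ makes component gradients free, so only stages and steps are counted.

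Prox-SVRG, Acc-Prox-SVRG and the optimal method of [6] are schemes. So is APG, which opens a stage at each query point. Negative momentum, averaging, adaptive restarts, Anderson-type extrapolation and line searches for $y$ all stay inside the class.

The substantive restriction is that the proximity operator is applied only as in (2). Methods that apply it at a point other than the one where the gradient is sampled, such as the mirror step of Katyusha, are not covered.

## 3 Analysis

After rescaling $f$, we may take $\mu=1$ and $L=\kappa$. The hard problem has integer parameters $J$, $R$ and $M$, where

$$R\ge2,\qquad 24R^2\le\kappa,\qquad M\text{ is even},\qquad 2\le M\le\kappa. \tag{6}$$

We set

$$r=\lceil16\log\kappa\rceil,\qquad B=9\exp\left(12\sqrt{r^3/\bar b}\right).$$

Fix a set $\mathcal C\subset\{\pm r^{-1/2}\}^r$ of $M$ unit vectors with $\mathcal C=-\mathcal C$ and $\langle c,c'\rangle\le\frac12$ for $c\ne c'$. To see that one exists, draw $M/2$ such vectors at random. By Hoeffding's inequality, a given pair has $|\langle c,c'\rangle|>\frac12$ with probability at most $2e^{-r/8}\le2/\kappa^2$. There are fewer than $\kappa^2/8$ pairs, so some draw has no such pair, and we add the negatives.

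For each $j\le r$, reserve $\lfloor n/(2r)\rfloor$ pairs of indices, with all pairs disjoint. Give the two members of each such pair the labels $\sigma_i=e_j$ and $\sigma_i=-e_j$ in $\mathbb R^r$. All other indices get $\sigma_i=0$.

A point $x$ consists of $J$ blocks $(u_k,w_k,z_k)\in\mathbb R\times\mathbb R^r\times\mathbb R^{\mathcal C}$. Put

$$t_k=\left(1-\frac1R\right)^k,\qquad \delta_k=\frac{t_k}{2R},\qquad \tau_k=3Rt_k,\qquad \gamma=\sqrt{\frac{\kappa}{16R}}.$$

Define $\psi_k$ by $\psi_k(0)=0$ and $\psi_k'(s)=\min\{4R\max\{s,0\},t_k\}$. Thus $\psi_k'\ge0$, and $\psi_k'(s)=t_k$ for $s\ge\delta_k/2$. The problem is

$$g_i(x)=\frac12\|x\|^2+\sum_{k=1}^J\psi_k\big(u_k-\gamma\langle\sigma_i,w_k\rangle\big),\qquad h(x)=\sum_{k=0}^J\tau_k\phi_k(x). \tag{7}$$

Here $\phi_0=\max\{0,t_1-u_1\}$. For $k\ge1$, $\phi_k$ is the maximum of the following affine pieces:

$$\begin{aligned}
&\text{base pieces:}&&\sqrt M\langle c,w_k\rangle&&(c\in\mathcal C),\\
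&\text{hidden pieces:}&&\sqrt M\big(\langle c,w_k\rangle-z_{k,c}\big)+u_k-\delta_k&&(c\in\mathcal C),\\
&\text{the gate:}&&u_k-2\delta_k-u_{k+1}&&(\text{omitted for }k=J).
\end{aligned}$$

Each $g_i$ is $1$-strongly convex, and its gradient is Lipschitz with constant $1+4R(1+\gamma^2)\le\kappa$. Each $\phi_k$ is non-negative because $\mathcal C=-\mathcal C$. From (6) and $t_{k-1}\le2t_k$, we also have

$$\eta\tau_{k-1}\le\delta_k/2\qquad\text{for }\eta\le1/\kappa,\ k\ge1. \tag{8}$$

Chains of blocks and maxima of affine functions are classical tools for lower bounds [4, 15]. What is specific here is the role of $w_k$. To pass a gate, a scheme must move at least half of the coordinates $z_{k,c}$. A noise-free step can move all of them at once, since the hidden pieces tie at $w_k=0$, $z_k=0$. With an old snapshot, noise enters $w_k$ and breaks the tie.

For $A\subset\mathcal C$, let $W(k,A)$ be the subspace on which all blocks after the $k$-th vanish and $z_{k,c}=0$ for $c\notin A$. Every $\nabla g_i$ maps $W(k,A)$ into itself. Our main lemma limits the effect of one step.

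**Lemma 1.** *Consider problem (7) under (6). Let $k<J$, let $y,\tilde x\in W(k,A)$, and let $0<\eta\le1/\kappa$. Let $x^+$ be given by (2), and put $T=\{c\notin A: z^+_{k,c}\ne0\}$.*

*(i) We have $x^+\in W(k+1,\emptyset)$. If $|A\cup T|<M/2$, then $x^+\in W(k,A\cup T)$.*

*(ii) If the $k$-th block of $\tilde x$ is zero and*

$$M\le M_0:=\frac{\nu\kappa}{(216r)^2R^3}, \tag{9}$$

*then $\mathbb E_I|T|\le B$.*

The proof needs a tie-breaking property of mini-batches that holds for every deterministic shift. It is in the spirit of the isolation lemma of Mulmuley, Vazirani and Vazirani [16], and it is proved in the Supplementary Materials.

**Lemma 2.** *Fix $U\subset\mathcal C$ and $\zeta,\alpha,\beta\in\mathbb R^r$ with $\alpha_j+\beta_j\ge1$ for all $j$. Define $Z\in\mathbb R^r$ by*

$$Z_j=\alpha_j\,|\{i\in I:\sigma_i=e_j\}|-\beta_j\,|\{i\in I:\sigma_i=-e_j\}|.$$

*Then the expected number of $c\in U$ satisfying*

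$$\langle c-c',\zeta+Z\rangle>-\frac{\sqrt{\bar b}}{6r}\qquad\text{for all }c'\in U \tag{10}$$

*is at most $B$.*

*Proof of Lemma 1.* Let $p=y-\eta v$, which lies in $W(k,A)$. Let $x'$ be the proximal point of $p$ for the truncated function $\eta\sum_{j\le k}\tau_j\phi_j$. Then

$$x'=p-\eta\sum_{j\le k}\tau_j\xi_j, \tag{11}$$

where $\xi_j$ is a convex combination of the gradients of the pieces of $\phi_j$ that are active at $x'$.

Beyond block $k$, only $u'_{k+1}$ can be non-zero, and (8) gives $0\le u'_{k+1}\le\eta\tau_k\le\delta_{k+1}$. Hence $\phi_j(x')=0$ for all $j>k$. These functions are non-negative, so $x'$ also solves the untruncated problem. Thus $x^+=x'\in W(k+1,\emptyset)$.

If $|A\cup T|<M/2$, some pair $\pm c$ lies outside $A\cup T$. One of its two hidden pieces has value at least $u_k^+-\delta_k$, which exceeds the value of the gate. The gate is then inactive, and (11) gives $u^+_{k+1}=0$. This proves (i).

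For (ii), let $U=\mathcal C\setminus A$ and $\rho=\eta\tau_k\sqrt M$. Write $u,w$ for the coordinates of $y$ in block $k$, and $p_u,p_w$ for those of $p$. By (11),

$$0\le z^+_{k,c}\le\rho\quad(c\in U),\qquad \|w_k^+-p_w\|\le\rho, \tag{12}$$

and the hidden piece of each $c\in T$ is active. The $k$-th block of every $\nabla g_i(\tilde x)$ vanishes, so $v$ agrees with $\nabla g_I(y)$ on this block.

First we show that $T$ is empty unless $u$ is large. For $c\in T$, comparing its hidden piece with its base piece gives $u_k^+>\delta_k$. On the other hand, (11), (8) and $\psi_k'\ge0$ give

$$u_k^+\le p_u+\eta\tau_{k-1}\le(1-\eta)u+\delta_k/2.$$

So if $u\le\delta_k/2$, then $T$ is empty for every $I$.

Now suppose $u>\delta_k/2$. With $w^{(j)}$ denoting the $j$-th entry of $w$, put

$$\alpha_j=\psi_k'(u-\gamma w^{(j)})/t_k,\qquad \beta_j=\psi_k'(u+\gamma w^{(j)})/t_k.$$

Both are non-negative, and at least one equals $1$. With $Z$ as in Lemma 2,

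$$p_w=(1-\eta)w+\frac{\eta\gamma t_k}{b}Z=\frac{\eta\gamma t_k}{b}(\zeta+Z)$$

for a vector $\zeta$ that does not depend on $I$.

Let $c\in T$ and $c'\in U$. Comparing their hidden pieces gives $\langle c-c',w_k^+\rangle\ge z^+_{k,c}-z^+_{k,c'}>-\rho$. By (12), $\langle c-c',p_w\rangle>-3\rho$. Therefore

$$\langle c-c',\zeta+Z\rangle>-\frac{3\rho b}{\eta\gamma t_k}=-36b\sqrt{\frac{MR^3}{\kappa}}\ \underset{(9)}{\ge}\ -\frac{b\sqrt\nu}{6r}\ge-\frac{\sqrt{\bar b}}{6r},$$

where we used $b^2\nu=\frac{b(n-b)}{n-1}\le\bar b$. Every $c\in T$ satisfies (10), so Lemma 2 finishes the proof. $\square$

The next lemma, also proved in the Supplementary Materials, says that an accurate point must reach far along the chain.

**Lemma 3.** *Consider problem (7) under (6). Then $f(0)>f_*$. If $k+R\le J$ and $x\in W(k,\mathcal C)$, then*

$$f(x)-f_*\ge\frac1{96}e^{-3k/R}\,(f(0)-f_*).$$

We can now state the lower bound.

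**Theorem 1.** *There is a universal constant $c_0>0$ with the following property. Let $\kappa\ge96$, $1\le b<n$, $K\ge1$ and $0<\epsilon\le e^{-14}$, and suppose that*

$$N<c_0\left(\sqrt\kappa+\frac{\nu\kappa}{r^2B\,K^2}\right)\log\frac1\epsilon. \tag{13}$$

*Then there is a problem satisfying Assumptions 1–3 on which no scheme of Figure 1 is $\epsilon$-accurate with at most $N$ steps and at most $K\log\frac1\epsilon$ stages in expectation. Its regularizer is piecewise linear, and its dimension is polynomial in $\kappa$ and $\log\frac1\epsilon$.*

The loss factor $r^2B$ is $O(\log^2\kappa)$ when $\bar b=\Omega(\log^3\kappa)$. It is $\kappa^{o(1)}$ whenever $\bar b/\log\kappa\to\infty$.

A step evaluates at least $b$ component gradients. If $b\le n/2$, then $b\nu\ge\frac12$, and otherwise $b\sqrt\kappa\ge n\sqrt\kappa/2$. This gives the following corollary.

**Corollary 1.** *Let $\kappa,K,\epsilon$ be as in Theorem 1, and let $r^3\le b<n$. A scheme that is $\epsilon$-accurate on all problems with at most $K\log\frac1\epsilon$ expected stages has worst-case overall complexity*

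$$\Omega\left(\min\left\{\frac{\kappa}{K^2\log^2\kappa},\ n\sqrt\kappa\right\}\log\frac1\epsilon\right).$$

*For $\kappa\ge n$ and $K=O(1)$, this matches (4) up to $O(\log^2\kappa)$. For $\kappa\ge n$ and large $n$, attaining (5) requires $K=\Omega((\kappa/n)^{1/4}/\log\kappa)$.*

Table 1: Stages and steps of schemes, divided by $\log\frac1\epsilon$.

| | Stages | Steps |
|---|---|---|
| APG [4] | $O(\sqrt\kappa)$ | $O(\sqrt\kappa)$ |
| Acc-Prox-SVRG [1] | $O(1)$ | $O(\sqrt\kappa+\nu\kappa)$ |
| [6], for $b=1$, $\kappa\ge n$ | $O(\sqrt{\kappa/n})$ | $O(\sqrt{n\kappa})$ |
| **Theorem 1**, for $\bar b=\Omega(\log^3\kappa)$ | $K$ | $\Omega\big(\sqrt\kappa+\frac{\nu\kappa}{K^2\log^2\kappa}\big)$ |
| **Theorem 2**, for $\epsilon\le1/\kappa$, with free work on $g$ | $O(K)$ | $O\big(\sqrt\kappa+\frac{\nu\kappa}{K^2}\big)$ |

*Proof of Theorem 1.* Write $\Lambda=\log\frac1\epsilon$. Run a scheme on problem (7), with $R,M$ satisfying (6) and $J=N+R+1$.

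We track a pair $(k,A)$, initially $(1,\emptyset)$. After each step, let $T$ be as in Lemma 1. If $|A\cup T|<M/2$, replace $A$ by $A\cup T$. Otherwise replace $(k,A)$ by $(k+1,\emptyset)$. By Lemma 1(i), we have $V\subset W(k,A)$ at all times.

The final value $\hat k$ of $k$ is at most $N+1$. If the output is $\epsilon$-accurate, Lemma 3 and Jensen's inequality give $\epsilon\ge\frac1{96}\exp(-3\,\mathbb E\hat k/R)$. Since $R\ge2$ and $\Lambda\ge14$,

$$\mathbb E\hat k-1\ge\frac R3(\Lambda-7)\ge\frac{R\Lambda}6. \tag{14}$$

*The first term.* Take $M=2$ and $R=\lfloor\sqrt{\kappa/24}\rfloor\ge\sqrt\kappa/10$. Then (14) forces $N\ge N_1:=\sqrt\kappa\,\Lambda/60$.

*The second term.* Take $R=\lceil12K\rceil$, and put $N_2=M_0R\Lambda/(48B)$. Suppose first that $M_0\ge2$. Choose an even $M\in[M_0/2,M_0]$. Then (6) and (9) hold, since $\nu\le1$.

Call a step *stale* if its snapshot was chosen when $k$ had a smaller value. Staleness is determined before the mini-batch is drawn, and the snapshot of a stale step vanishes on the current block. Let $Y$ be the sum of $|T|$ over all stale steps. Lemma 1(ii), applied conditionally on the past, gives $\mathbb EY\le BN$.

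For each $j<\hat k$, either a stage was opened while $k=j$, or all steps taken while $k=j$ were stale. In the second case those steps contribute at least $M/2$ to $Y$. Hence

$$\mathbb E\hat k-1\le K\Lambda+\frac{2BN}M.$$

Since $K\le R/12$, inequality (14) forces $N\ge MR\Lambda/(24B)\ge N_2$.

If $M_0<2$, then $M_0R\le\min\{2R,\kappa/R\}\le\sqrt{2\kappa}$, so $N_2\le N_1$.

In every case, a budget $N<\max\{N_1,N_2\}$ fails on one of the two problems. Since $R\le13K$ in the definition of $N_2$, this proves the theorem. $\square$

## 4 Tightness

We first note that some condition on $\bar b$ is needed. For $\eta=1/(2L)$ and a fixed mini-batch, the map $y\mapsto y-\eta v$ is a bijection of $V$, by the contraction principle. A scheme can therefore guess $I$ and, with probability $1/\binom nb$, evaluate the proximity operator at any chosen point of $V$. In this way it simulates APG with one stage and $O\big(\binom nb\sqrt\kappa\log\frac1\epsilon\big)$ steps.

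For $n=2b$ and $b\le\frac14\log\kappa$, this is $O(\kappa^{0.85}\log\frac1\epsilon)$, while $\nu\kappa=\kappa^{1-o(1)}$. So $\log\kappa$ is, in general, the correct threshold on $\bar b$ for a loss factor $\kappa^{o(1)}$.

Next we show that the exponent of $K$ in (13) is exact.

**Theorem 2.** *Suppose Assumptions 1–3 hold, $1\le K\le\sqrt\kappa$ and $0<\epsilon\le\frac12$. Some scheme of Figure 1, which solves subproblems involving only $g$ exactly, is $\epsilon$-accurate with $O(K\log\frac\kappa\epsilon)$ expected stages and*

$$O\left(\left(\sqrt\kappa+\frac{\nu\kappa}{K^2}\right)\log\frac\kappa\epsilon\right)$$

*steps.*

The subproblems are not charged. Theorem 2 thus shows that Theorem 1 is sharp in its model, but it does not improve the overall complexity (5).

For $\eta\le1/(2L)$, define

$$P(y)=y-\eta\nabla g(y),\qquad Q(P(y))=g(y)-\frac\eta2\|\nabla g(y)\|^2,\qquad H(p)=\min_x\Big\{h(x)+\frac{\|x-p\|^2}{2\eta}\Big\}.$$

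Then $\varphi=Q+H$ is the forward-backward envelope of Patrinos and Bemporad [17], written in the variable $p=P(y)$. Let $D(p,p')=Q(p)-Q(p')-\langle\nabla Q(p'),p-p'\rangle$. The following facts are proved in the Supplementary Materials.

**Lemma 4.** *Suppose Assumptions 1–3 hold and $\eta\le1/(2L)$. Then $P$ is a non-expansive bijection, and $Q$ is smooth and convex with $\nabla Q(P(y))=\nabla g(y)$. For $p=P(y)$, $p'=P(y')$ and $\tilde p=P(\tilde x)$,*

$$\tfrac\mu4\|p-p'\|^2\le D(p,p')\le\tfrac L2\|y-y'\|^2, \tag{15}$$

$$f(\mathrm{prox}_{\eta h}(p))\le\varphi(p)\le f(y), \tag{16}$$

$$\mathbb E_I\|v-\nabla g(y)\|^2\le8\nu\,\inf_a\big\{L^2\|p-a\|^2+L\,D(a,\tilde p)\big\}. \tag{17}$$

*Proof of Theorem 2.* We treat a step as an inexact oracle for $H$ in the sense of [18], and we renew the snapshot at random times as in [6, 19]. Set

$$\theta=\min\Big\{\frac1{7\sqrt\kappa},\frac{K^2}{192\nu\kappa}\Big\},\qquad \eta=\frac{24\theta^2}\mu\le\frac1{2L},\qquad \pi=\Big(K+\frac12\Big)\theta\le1.$$

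Start with $\tilde x=0$ and $a=q=\tilde p=P(0)$, and repeat the following.

1. Put $p=(1-\theta)a+\theta q$. Take a step at $y=P^{-1}(p)$, and put $G=(y-\eta v-x^+)/\eta$.
2. Let $a^+$ minimize $\langle G,x\rangle+Q(x)+KD(x,\tilde p)+\frac3\eta\|x-p\|^2$ over $x$.
3. Put $\hat q=q+(a^+-p)/\theta$ and $q^+=(\hat q+\theta a^+)/(1+\theta)$.
4. With probability $\pi$, replace $\tilde p$ by $a^+$ and open a stage at $P^{-1}(a^+)$.

All these points lie in $V$. Indeed, $P^{-1}(p)$ is the limit of $y\leftarrow p+\eta\nabla g(y)$, and $a^+$ is a limit of gradient descent iterates in $V$.

Write $\xi=v-\nabla g(y)$. The Moreau envelope $H$ is convex and $1/\eta$-smooth, and $G=\nabla H(p-\eta\xi)$. Its tangent $\bar H$ at $p-\eta\xi$ therefore satisfies

$$\bar H(x)\le H(x)\le\bar H(x)+\tfrac1\eta\|x-p\|^2+\eta\|\xi\|^2.$$

Let $\Phi=\varphi+KD(\cdot,\tilde p)$. The function $\bar H+Q+KD(\cdot,\tilde p)$ has gradient $\frac6\eta(p-a^+)$ at $a^+$, and its Bregman divergence is $(K+1)D$. So for every $x$,

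$$\Phi(a^+)\le\Phi(x)-(K+1)D(x,a^+)+\tfrac6\eta\langle a^+-p,x-a^+\rangle+\tfrac1\eta\|a^+-p\|^2+\eta\|\xi\|^2. \tag{18}$$

By (16), $p_*=P(x_*)$ minimizes $\varphi$, with value $f_*$. We average (18) at $x=a$ and $x=p_*$ with weights $1-\theta$ and $\theta$. The point $x'=(1-\theta)a+\theta p_*$ satisfies $x'-p=\theta(p_*-q)$ and $x'-a^+=\theta(p_*-\hat q)$. Hence

$$\tfrac6\eta\langle a^+-p,x'-a^+\rangle=\tfrac\mu8\big(\|q-p_*\|^2-\|\hat q-p_*\|^2\big)-\tfrac3\eta\|a^+-p\|^2.$$

Our parameters satisfy $8\nu\eta L^2\le2/\eta$ and $8\nu\eta L\le K^2\theta\le\pi K$. Thus (17) gives

$$\eta\,\mathbb E_I\|\xi\|^2\le\mathbb E_I\big[\tfrac2\eta\|a^+-p\|^2+\pi KD(a^+,\tilde p)\big].$$

Combining these estimates, we obtain

$$\begin{aligned}
&\mathbb E_I\Big[\varphi(a^+)-f_*+(1-\pi)KD(a^+,\tilde p)+\tfrac\mu8\|\hat q-p_*\|^2+\big(\pi+\tfrac\theta2\big)D(p_*,a^+)\Big]\\
&\qquad\le(1-\theta)(\Phi(a)-f_*)+\tfrac\mu8\|q-p_*\|^2+\theta KD(p_*,\tilde p).
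\end{aligned} \tag{19}$$

Define the potential

$$\Psi=\varphi(a)-f_*+KD(a,\tilde p)+\tfrac\mu8(1+\theta)\|q-p_*\|^2+D(p_*,\tilde p).$$

By (15) and convexity of the squared norm,

$$\tfrac\mu8\|\hat q-p_*\|^2+\tfrac\theta2D(p_*,a^+)\ge\tfrac\mu8(1+\theta)\|q^+-p_*\|^2.$$

Add $(1-\pi)D(p_*,\tilde p)$ to both sides of (19). The left side is then at least the expected new potential, including the coin toss in item 4. The right side is at most $(1-\frac\theta2)\Psi$, because $1-\pi+\theta K=1-\frac\theta2$ and $\frac1{1+\theta}\le1-\frac\theta2$.

Initially $\Psi\le3\kappa(f(0)-f_*)$, by Lemma 4 and $\frac\mu2\|x_*\|^2\le f(0)-f_*$. After $N_0=\lceil\frac2\theta\log\frac{3\kappa}\epsilon\rceil$ iterations, we have $\mathbb E\varphi(a)-f_*\le\epsilon(f(0)-f_*)$.

Finally, open a stage at $P^{-1}(a)$ and take one step there. It returns $\mathrm{prox}_{\eta h}(a)$, which is $\epsilon$-accurate by (16). The scheme uses $N_0+1$ steps and $2+\pi N_0$ expected stages. $\square$

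## 5 Conclusion

We considered linear-span schemes that access the regularizer only through Prox-SVRG steps with $\eta\le1/L$, and that compute freely with the smooth part. For $\bar b=\Omega(\log^3\kappa)$ and small $\epsilon\le1/\kappa$, we determined their trade-off between stages and steps up to a factor $O(\log^2\kappa)$. Acc-Prox-SVRG attains the end of this trade-off with $O(\log\frac1\epsilon)$ stages. A polynomial improvement on it in this range of $b$ needs more stages or a method outside this class.

We do not know whether the factor $\log^2\kappa$ can be removed, or what the exact trade-off is when every component gradient is charged.

# Supplementary Materials

## 1 Proof of Lemma 2

Put $m_0=\bar b/(8r)$, so that $B\ge9\exp(4r/\sqrt{m_0})$. If $m_0<400$, then $B\ge e^{r/5}\ge M$ and there is nothing to prove. Assume $m_0\ge400$, and let $s=\lceil\sqrt{m_0}/r\rceil$.

*Conditioning.* Call a reserved pair *split* if exactly one of its members is in $I$. Let $m_j$ be the number of split pairs reserved for coordinate $j$. Condition on the number of members of $I$ in every pair. Then

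$$Z_j=\text{const}+(\alpha_j+\beta_j)X_j,$$

where the $X_j\sim\mathrm{Bin}(m_j,\frac12)$ are independent. We use this formula to define $Z$ for all $X\in\mathbb Z^r$, and we let $E_c\subset\mathbb Z^r$ be the set on which $c$ satisfies (10).

*Shifting.* Add the integer vector $s\sqrt r\,c\in\{\pm s\}^r$ to $X$. Every product $c_j(c_j-c_j')$ is non-negative. So for $c'\ne c$, the quantity $\langle c-c',Z\rangle$ increases by at least

$$s\sqrt r\,\langle c,c-c'\rangle\ge\frac{s\sqrt r}2\ge\frac{\sqrt{\bar b}}{6r}.$$

On $E_c+s\sqrt r\,c$, the vector $c$ is therefore the unique maximizer of $\langle\cdot,\zeta+Z\rangle$ over $U$. In particular, these shifted sets are disjoint.

Let $P_j$ be the probability mass function of $X_j$, and let $\bar P_j(x)=\max_{|i|\le s}P_j(x+i)$. Unimodality gives $\sum_x\bar P_j(x)=1+2s\max P_j$. The conditional expectation that we want is thus

$$\sum_{c\in U}\Pr(X\in E_c)\le\sum_{c\in U}\ \sum_{x\in E_c+s\sqrt r c}\ \prod_j\bar P_j(x_j)\le\prod_{j=1}^r\big(1+2s\max P_j\big). \tag{20}$$

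For the binomial law, $\max P_j\le\min\{1,m_j^{-1/2}\}$.

Call $j$ *poor* if $m_j<m_0$, and suppose that at most $r/\sqrt{m_0}$ coordinates are poor. The other coordinates contribute at most $\exp(2sr/\sqrt{m_0})\le\exp(2+2r/\sqrt{m_0})$ to (20). If a poor coordinate exists, then $r\ge\sqrt{m_0}$ and $s=1$, so the poor coordinates contribute at most $3^{r/\sqrt{m_0}}$. Hence (20) is at most $e^2\exp(4r/\sqrt{m_0})$.

*The exceptional event.* A set and its complement split the same pairs, so we may assume $|I|=\bar b\le n/2$. Suppose first that each index is selected independently with probability $\bar b/n$. Then the $m_j$ are independent binomial variables with mean at least

$$\Big\lfloor\frac n{2r}\Big\rfloor\frac{\bar b}n\ge2m_0.$$

By Chernoff's bound, each coordinate is poor with probability at most $e^{-m_0/4}$. So more than $r/\sqrt{m_0}$ coordinates are poor with probability at most $2^re^{-r\sqrt{m_0}/4}$.

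By Stirling's bounds, the selected set has size exactly $\bar b$ with probability at least $1/(3\sqrt{\bar b})$. Conditioning on this event gives the law of $I$. Put $\chi=r\sqrt{m_0}\ge20r\ge40$. Since $M\le2^r$, the exceptional event adds at most

$$3\sqrt{8rm_0}\;4^re^{-\chi/4}\le9\chi e^{-\chi/6}\le1$$

to the expectation. The total is at most $(e^2+1)\exp(4r/\sqrt{m_0})\le B$. $\square$

## 2 Proof of Lemma 3

We claim that $x_*$ is given by

$$u_k=t_k,\qquad w_k=0,\qquad z_{k,c}=\lambda_k/\sqrt M,\qquad\text{where }\lambda_k=t_k-\delta_k.$$

At this point all pieces of all $\phi_k$ vanish, so all are active. Because $\sum_i\sigma_i=0$, the $k$-th block of $\nabla g$ is $(2t_k,0,z_k)$.

For $0\le k\le J$, put $\omega_k=\sum_{j=k+1}^J(2t_j+\lambda_j)$. Then $\lambda_k+\omega_k\le3\sum_{j\ge k}t_j\le\tau_k$. We form a subgradient of $\tau_k\phi_k$ by distributing the total weight $\tau_k$ over its pieces.

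- For $k\ge1$, spread $\lambda_k$ evenly over the hidden pieces, put $\omega_k$ on the gate, and spread the rest evenly over the base pieces. Note that $\omega_J=0$.
- For $k=0$, put $\omega_0$ on $t_1-u_1$ and the rest on the zero piece.

The resulting subgradient of $h$ has $u_k$-component $\lambda_k+\omega_k-\omega_{k-1}=-2t_k$. Its $w_k$-component is zero because $\mathcal C=-\mathcal C$, and its $z_{k,c}$-component is $-\lambda_k/\sqrt M$. It cancels $\nabla g$, which proves the claim. In particular $x_*\ne0$, so $f(0)>f_*$.

Now let $x\in W(k,\mathcal C)$. Strong convexity and $(1-1/R)^R\ge\frac14$ give

$$f(x)-f_*\ge\frac12\sum_{j=k+1}^{k+R}t_j^2\ge\frac R{32}\,16^{-k/R}\ge\frac R{32}e^{-3k/R}.$$

Finally, $f_*\ge0$ and $f(0)=\tau_0t_1\le3R$. $\square$

## 3 Proof of Lemma 4

The map $\eta\nabla g$ is $\frac12$-Lipschitz. Hence $P$ is a bijection, and $\|y-y'\|\le2\|p-p'\|$. As a gradient step on a smooth convex function, $P$ is non-expansive.

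Let $D_g$ be the Bregman divergence of $g$. Applying [4, Theorem 2.1.5 of the book] to each $g_i$ and averaging gives

$$\|\nabla g(y)-\nabla g(y')\|^2\le\frac1n\sum_i\|\nabla g_i(y)-\nabla g_i(y')\|^2\le2L\,D_g(y,y'). \tag{21}$$

Expanding the definition of $Q$, we find

$$Q(p)-Q(p')-\langle\nabla g(y'),p-p'\rangle=D_g(y,y')-\frac\eta2\|\nabla g(y)-\nabla g(y')\|^2.$$

By (21), the right side lies between $\frac12D_g(y,y')$ and $D_g(y,y')$, and hence between $0$ and $2L\|p-p'\|^2$. So $Q$ is convex and smooth with the stated gradient, and $\frac12D_g\le D\le D_g$ at corresponding points. This gives (15).

Completing the square shows that

$$\varphi(p)=\min_x\Big\{g(y)+\langle\nabla g(y),x-y\rangle+\frac1{2\eta}\|x-y\|^2+h(x)\Big\}.$$

The minimum is attained at $\mathrm{prox}_{\eta h}(p)$. The expression in braces is at least $f(x)$, and it equals $f(y)$ at $x=y$. This gives (16).

For (17), fix $a$ and let $y_a=P^{-1}(a)$. The variance formula for sampling without replacement, as used in [1, Lemma 4], and (21) give

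$$\begin{aligned}
\mathbb E_I\|v-\nabla g(y)\|^2&\le\frac\nu n\sum_i\|\nabla g_i(y)-\nabla g_i(\tilde x)\|^2\\
&\le\nu\big(2L^2\|y-y_a\|^2+4L\,D_g(y_a,\tilde x)\big)\\
&\le8\nu\big(L^2\|p-a\|^2+L\,D(a,\tilde p)\big).\qquad\square
\end{aligned}$$
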